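# One Private Bit Determines the Privacy-Utility Trade-off for Totally Positive Leakage Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent observes useful data $Y$, correlated with hidden private data $X$, and releases $U$ so as to maximize $I(U;Y)$ under $\epsilon$-Local Information Privacy (LIP). The known exact methods enumerate the vertices of a polytope. The information geometric approximation is much simpler, but its range of $\epsilon$ vanishes as the leakage matrix becomes ill-conditioned.

We determine the optimal utility, up to an absolute additive constant, for every totally positive leakage matrix, every prior, all alphabet sizes and every $0\le\epsilon\le1/2$. The class contains the one-parameter exponential families, Gaussian and Laplace noise, and birth-death chains. Invertibility is not required. The answer is $H(Y)-H(Z_\epsilon)$, where $Z_\epsilon$ is the coarsest interval quantizer of $Y$ whose parity is private. The same formula holds for max-lift and for Local Differential Privacy (LDP), and a mechanism attaining it can be sampled with polynomially many linear programs. For Gaussian and Laplace noise with a uniform prior, the formula reduces to a count of singular values.

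## I. Introduction

Consider an agent who holds useful data, described by a random variable (RV) $Y$, and wishes to share it with a user. The data is correlated with a private RV $X$ that the agent cannot see. The agent releases an RV $U$ generated from $Y$ alone. LIP requires that no output change the probability of any value of $X$ by more than a factor $e^{\epsilon}$. We ask how large $I(U;Y)$ can be, and which mechanism attains it.

In [2], the case $\epsilon=0$ is reduced to a linear program over the vertices of a polytope. Counting the nonzero entries of a vertex gives utility at least $H(Y)-\log\operatorname{rank}P_{X|Y}$. In [3] and [4], the vertex method is carried over to LIP, LDP and asymmetric lift constraints. The number of vertices can be exponential. When $X$ is a function of $Y$, the functional representation lemma solves the case $\epsilon=0$; see [5]. When the protected variable is the input of the mechanism, extremal mechanisms are described in [6] and [7], and an efficient design for binary hypothesis testing is given in [8].

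Our starting point is the work of Zamani, Sadeghi and Skoglund [1]. They expand the mutual information to second order and obtain a binary mechanism from the top singular vector of
$$W=\operatorname{diag}(P_Y)^{-1/2}P_{X|Y}^{-1}\operatorname{diag}(P_X)^{1/2}.$$
They discuss larger leakage, LDP and non-invertible matrices as extensions. Related approximations for other point-wise criteria appear in [9]–[11]. The range of the expansion can be very short: for Gaussian noise spread over about $b$ symbols, it requires $\epsilon<e^{-2b^2}$. Moreover, a binary mechanism delivers at most $\log2$ nats, whereas the optimum can grow with the alphabet. None of these works characterizes the utility of a noisy hidden-data model uniformly in $\epsilon$, the prior and the alphabet sizes.

The present work gives such a characterization when $P_{X|Y}$ is totally positive. Cut the range of $Y$ into consecutive cells, and call the quantizer *balanced* if the parity of the cell index has bias at most $\epsilon$ given every value of $X$. There is a coarsest balanced quantizer $Z_\epsilon$, and we prove
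$$H(Y)-H(Z_\epsilon)-25\ \le\ \sup I(U;Y)\ \le\ H(Y)-H(Z_\epsilon)+6 .$$
Thus a single binary design determines the optimum over all mechanisms. No private mechanism reveals more than a few nats about the cell index. Conversely, whenever the parity of a quantizer is private, a private mechanism can reveal all of $Y$ except the cell index and a bounded number of nats.

The comparison tools of Section III adapt classical ideas: the Chebyshev–Markov–Stieltjes inequalities [15], the sign functions of Hobby and Rice [16], the equioscillating extremals of Micchelli and Pinkus [17], and corner cutting [18]. The new steps are an entropy inequality for the converse and a martingale construction that amplifies one private bit into a near-optimal mechanism.

## II. System Model and Problem Formulation

Let $\mathcal X=\{1,\dots,m\}$ and $\mathcal Y=\{1,\dots,n\}$, and let $P_X$ and $P_Y$ have positive entries. The leakage matrix $A=P_{X|Y}$ is $m\times n$ and column-stochastic. Logarithms are natural, and inequalities between vectors or functions hold entrywise.

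A mechanism is a kernel $P_{U|Y}$ with a finite output alphabet, and $X-Y-U$ is a Markov chain. We consider three criteria, each required for all $x,x'$ and all outputs $u$ of positive probability:
$$
\begin{aligned}
&\text{LDP:}&&P_{U|X}(u|x)\le e^{\epsilon}P_{U|X}(u|x'),\\
&\text{LIP:}&&e^{-\epsilon}P_X(x)\le P_{X|U}(x|u)\le e^{\epsilon}P_X(x),\\
&\text{max-lift:}&&P_{X|U}(x|u)\le e^{\epsilon}P_X(x).
\end{aligned}
$$
Each criterion implies the next. The corresponding suprema of $I(U;Y)$ therefore satisfy
$$g^{\rm LDP}_\epsilon\le g^{\rm LIP}_\epsilon\le g^{\rm ML}_\epsilon. \tag{1}$$

A matrix is *totally positive* (TP) if all its minors are nonnegative, and *strictly TP* if they are all positive. Except in Section V-C, we assume that $A$ is TP.

**Remark 1.** Total positivity is preserved by changing the prior, composing channels, and merging adjacent symbols. It holds for the following models [12].

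- Distributions $P_{XY}(x,y)=a(x)b(y)e^{\eta(x)\zeta(y)}$, with the alphabets ordered by $\eta$ and $\zeta$. In particular, $Y$ may be a whole sample from an exponential family with private scalar parameter $X$.
- Interval quantizations of a real RV and its sum with independent Gaussian, Laplace, logistic or exponential noise.
- The states of a continuous-time birth-death chain at two times.

Divide $[0,1]$ into consecutive intervals $\Delta_1,\dots,\Delta_n$ of lengths $P_Y(1),\dots,P_Y(n)$. The agent can draw $V$ uniformly from $\Delta_Y$. Then $V$ is uniform on $[0,1]$ and determines $Y$, and every kernel $P_{U|V}$ defines a mechanism.

All functions on $[0,1]$ below are step functions with finitely many pieces, and their values at breakpoints are ignored. Define
$$(Tf)(x)=\sum_yA(x,y)\int_{\Delta_y}f=P_X(x)\,\mathbb E[f(V)\mid X=x].$$
Note that $T1=P_X$ and $\sum_x(Tf)(x)=\int f$.

A *threshold sequence* is a sequence $0=z_0\le z_1\le\cdots$ that equals $1$ from some index on. Its $j$-th *cell* is $(z_{j-1},z_j)$, which may be empty. The associated *quantizer* $Z$ is the index of the cell containing $V$. Its *parity function* $s$ equals $(-1)^{j-1}$ on the $j$-th cell. We call $Z$ *$\epsilon$-balanced* if
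$$|Ts|\le\epsilon P_X,\quad\text{that is,}\quad \big|\mathbb E[(-1)^{Z}\mid X=x]\big|\le\epsilon\ \text{ for all }x .$$

## III. Preliminaries and Background

We use three standard facts.

**Proposition 1** ([13, Chs. 2 and 3] for (i) and (ii); [14] for (iii)).

(i) Every TP matrix is a limit of strictly TP matrices.

(ii) Let $B$ be strictly TP, let $c$ have $r$ sign changes when its zeros are ignored, and let $Bc\ne0$. Give the zero entries of $Bc$ arbitrary signs. The resulting sequence has at most $r$ sign changes. If it has exactly $r$, its first sign is that of the first nonzero entry of $c$.

(iii) Every square TP matrix is a product of nonnegative matrices, each having at most one nonzero off-diagonal entry, which is adjacent to the diagonal.

Part (iii) shows that $T$ acts on any one function by regrouping its mass into consecutive intervals.

**Lemma 1.** For every $f$ there are points $0=\tau_0\le\tau_1\le\dots\le\tau_m=1$, depending on $f$, such that $(Tf)(x)=\int_{\tau_{x-1}}^{\tau_x}f$ for all $x$.

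*Proof.* See Appendix A. ∎

For the next result, fix functions $f_-<0<f_+$ and a vector $\beta\ge0$, and let
$$\mathcal F=\{f:\ f_-\le f\le f_+,\ |Tf|\le\beta\}.$$
A function *switches at* a threshold sequence if it equals $f_+$ on the odd cells and $f_-$ on the even cells.

**Lemma 2.** There exist $r\le m$, a threshold sequence $(t_j)$ with $t_{r+1}=1$, and integers $0=x_0<\dots<x_r\le x_{r+1}=m$ such that the function $f^*$ switching at $(t_j)$ belongs to $\mathcal F$ and has the following properties. Put
$$\Phi_j(f)=\int_0^{t_j}f-\sum_{x\le x_j}(Tf)(x),\qquad \delta_j=(-1)^{j-1}\Phi_j(f^*),\qquad w_j=\int_{t_{j-1}}^{t_j}|f^*|.$$

(a) For $1\le j\le r$ and every $f\in\mathcal F$,
$$(-1)^{j-1}\Phi_j(f)\le\delta_j\le\max\{w_j,w_{j+1}\}.$$

(b) If $f\in\mathcal F$ switches at $(z_j)$, then $z_j\le t_j$ for every $j$.

*Proof.* See Appendix A. ∎

The functionals $\Phi_0$ and $\Phi_{r+1}$ vanish identically, so $\delta_0=\delta_{r+1}=0$. Part (a) gives
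$$|\Phi_j(f)|\le\delta_j\quad\text{whenever both }f\text{ and }-f\text{ lie in }\mathcal F. \tag{2}$$

## IV. Main Results

We first construct $Z_\epsilon$, then prove the converse, and finally build the mechanism. Throughout this section, $0\le\epsilon\le1/2$.

### A. The Coarsest Balanced Quantizer

Let
$$\mathcal D=\{d\in\mathbb R^n:\ |d|\le P_Y,\ |Ad|\le\epsilon P_X\}.$$
Consider the following *sweep*. Start with the sign $\varsigma=+1$, and for $y=1,\dots,n$ do the following.

1. Maximize $\varsigma d_y$ over $\mathcal D$, with $d_1,\dots,d_{y-1}$ held at the values already found. Fix $d_y$ at the maximizing value.
2. If $\varsigma d_y<P_Y(y)$, place a threshold at distance $(P_Y(y)+\varsigma d_y)/2$ from the left end of $\Delta_y$, and reverse $\varsigma$.

**Proposition 2.** There is a unique $\epsilon$-balanced quantizer $Z_\epsilon$ whose $j$-th threshold is, for every $j$, the largest among all $\epsilon$-balanced quantizers. It has at most $m+1$ nonempty cells, it is the output of the sweep, and $H(Z_\epsilon|Y)\le\log2$.

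*Proof.* Apply Lemma 2 with $f_\pm=\pm1$ and $\beta=\epsilon P_X$. The switching functions in $\mathcal F$ are exactly the parity functions of balanced quantizers, so part (b) gives $Z_\epsilon$.

The parity function produced by the sweep has integral $d_y$ over $\Delta_y$, so it is balanced. Suppose another balanced quantizer shares its first $j-1$ thresholds and has a larger $j$-th threshold, where the sweep placed its own at step $y$. That quantizer has the same integrals over $\Delta_1,\dots,\Delta_{y-1}$ and a larger value of $\varsigma d_y$, which is impossible. Hence the sweep is lexicographically largest and equals $Z_\epsilon$. It places at most one threshold inside each $\Delta_y$, which gives the entropy bound. ∎

### B. Converse: The Cell Index Cannot Be Disclosed

**Proposition 3.** Let $U$ satisfy $\epsilon$-max-lift, and draw $V$ independently of $U$ given $Y$. Then
$$I(Z_\epsilon;U)\le3e^{\epsilon},\qquad H(Y|U)\ge H(Z_\epsilon)-6 .$$

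*Proof.* Use the objects of Lemma 2 for $f_\pm=\pm1$ and $\beta=\epsilon P_X$. Then $w_j=\Pr(Z_\epsilon=j)$. Let $\pi_j=\Pr(x_{j-1}<X\le x_j)$. For $1\le j\le r+1$,
$$\delta_{j-1}+\delta_j=(-1)^{j-1}\big(\Phi_j(f^*)-\Phi_{j-1}(f^*)\big)\le w_j+\epsilon\pi_j .$$
Summing gives $2\sum_j\delta_j\le1+\epsilon\le e^\epsilon$.

Put $\gamma=e^\epsilon-1\le1.3\,\epsilon$, and let $f_u$ equal $P_{U|Y}(u|y)/P_U(u)-1$ on $\Delta_y$. Then
$$Tf_u=P_{X|U=u}-P_X\le\gamma P_X .$$
For any set $\mathcal S$ of outputs, the function
$$f=\sum_{u\in\mathcal S}P_U(u)f_u=-\sum_{u\notin\mathcal S}P_U(u)f_u$$
satisfies $|f|\le1$. Its two representations give $|Tf|\le\gamma P_X$. Hence $\pm f/1.3\in\mathcal F$.

Write $\phi_j=\Phi_j(f_U)$, an RV with mean zero. Applying (2) with $\mathcal S=\{u:\Phi_j(f_u)>0\}$ gives $\mathbb E|\phi_j|\le2.6\,\delta_j$. Thus
$$\sum_j\mathbb E|\phi_j|\le1.3\,e^\epsilon. \tag{3}$$

We now turn this first-moment bound into an entropy bound. Define
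$$q_j=\Pr(Z_\epsilon=j\mid U),\qquad o_j=\gamma\pi_j-\sum_{x_{j-1}<x\le x_j}(Tf_U)(x)\ \ge0,$$
$$a_j=q_j+o_j,\qquad b_j=w_j+\gamma\pi_j .$$
Then $\mathbb Eq_j=w_j$, $\mathbb Eo_j=\gamma\pi_j$ and $\sum_ja_j=\sum_jb_j=e^\epsilon$. By the definition of $\Phi_j$,
$$\phi_j-a_j=\phi_{j-1}-b_j,\qquad\phi_0=\phi_{r+1}=0 .$$
So moving down by $b_1$, up by $a_1$, down by $b_2$, and so on, traces a closed path on the real line. The integral of $\log|z|$ along this path is zero:
$$\sum_j\int_{\phi_j-a_j}^{\phi_j}\log|z|\,dz=\sum_j\int_{\phi_{j-1}-b_j}^{\phi_{j-1}}\log|z|\,dz .$$
Among intervals of length $a$, the integral of $\log|z|$ is smallest on $[-a/2,a/2]$, where it equals $a\log\frac a{2e}$. Applying Jensen's inequality to each integral on the right, we obtain
$$\sum_ja_j\log\frac{a_j}{2e}\le\sum_jb_j\log\Big(|\phi_{j-1}|+\frac{b_j}2\Big).$$
Indices with $b_j=0$ have $a_j=0$ and can be dropped. Take expectations, and apply Jensen's inequality over $U$ and over $j$ with weights $b_je^{-\epsilon}$. By (3),
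$$\mathbb E\sum_ja_j\log a_j-\sum_jb_j\log b_j\le e^\epsilon\log\big(2e(1.3+0.5)\big). \tag{4}$$

Finally, we have
$$
\begin{aligned}
q_j\log q_j&\le a_j\log a_j-o_j\log o_j,\\
\mathbb E[o_j\log o_j]&\ge\gamma\pi_j\log(\gamma\pi_j),\\
w_j\log w_j+\gamma\pi_j\log(\gamma\pi_j)&\ge b_j\log(b_j/2).
\end{aligned}
$$
The first holds because $q_j,o_j\le a_j$, and the other two by convexity. Together with (4), they give
$$I(Z_\epsilon;U)=\mathbb E\sum_jq_j\log q_j-\sum_jw_j\log w_j\le e^\epsilon\log(7.2e)\le3e^\epsilon .$$
Therefore
$$H(Y|U)\ge H(Z_\epsilon|U)-H(Z_\epsilon|Y)\ge H(Z_\epsilon)-3\sqrt e-\log2\ge H(Z_\epsilon)-6.\qquad∎$$

### C. Achievability: Amplifying a Private Bit

A posterior has low entropy if it is concentrated on a few symbols in each cell. Sampling those symbols at random would violate privacy. The next lemma shows that a third of any sufficiently even sample $\nu$ can be kept, with its leakage offset by a bounded correction $\psi$.

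**Lemma 3.** Let $Z$ be $\epsilon$-balanced, and let $0<c\le\mu\le Rc$. Put $\theta=c/18$, and let $N\ge40000R$ be an integer. Divide each nonempty cell of $Z$ into $N$ intervals, called *blocks*, on which $\mu$ has equal integrals. Let $\nu\ge0$ have the same integral as $\mu$ on every block. Then there are functions $\rho$ and $\psi$ with
$$0\le\rho\le\nu,\qquad-\mu\le\psi\le\theta,\qquad|T(\rho+\psi)|\le\theta\epsilon P_X,\qquad\int\rho\ge\frac13\int\mu. \tag{5}$$

*Proof.* Apply Lemma 2 with $f_-=-\mu$, $f_+=\nu+\theta$ and $\beta=\theta\epsilon P_X$. Let $G$ be the union of the odd cells of the resulting sequence $(t_j)$. Set $\rho=\nu1_G$ and $\psi=f^*-\rho$. The first three conditions hold by construction. For the last, we show that few blocks contain one of the points $t_j$.

Let $s$ be the parity function of $Z$. The functions $\pm\theta s$ and the constants $\pm\theta\epsilon$ all belong to $\mathcal F$. Suppose $i<j$ and both $t_i$ and $t_j$ lie in one cell $C$ of $Z$. Put $\ell=t_j-t_i$ and $\pi=\Pr(x_i<X\le x_j)$. Since $s$ is constant on $C$, applying (2) to $\theta s$ and to $\theta\epsilon$ gives
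$$\theta\ell\le\theta\epsilon\pi+\delta_i+\delta_j,\qquad\theta\epsilon\pi\le\theta\epsilon\ell+\delta_i+\delta_j .$$
As $\epsilon\le1/2$, it follows that
$$\theta\ell\le4(\delta_i+\delta_j). \tag{6}$$

Let $\alpha=\frac1N\int_C\mu$. Call $t_j\in C$ *light* if $\delta_j\le32\alpha$, and *heavy* otherwise.

By (6), the light points lie in an interval of length at most $256\alpha/\theta$. The integral of $\mu$ over it is at most $4608R\alpha$, so it meets at most $4608R+2$ open blocks.

By Lemma 2(a), each heavy point is an endpoint of an interval $(t_{i-1},t_i)$ with $w_i>32\alpha$. Since $\int_C|f^*|\le\int_C(\nu+\mu)=2N\alpha$, at most $N/16$ such intervals are contained in $C$. At most two others meet $C$, each with at most one endpoint in $C$. The heavy points therefore occupy at most $N/8+2$ positions.

Consequently, at most $N/8+4608R+4\le N/4$ blocks of $C$ have some $t_j$ in their interior. Every other block lies in $G$ or in its complement. Summing over the cells,
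$$\int_G\nu\ge\int_G\mu-\frac14\int\mu .$$
Also $\int f^*=\sum_x(Tf^*)(x)\ge-\theta\epsilon$, which gives
$$\int_G\nu\ge\int_{G^c}\mu-\frac32\theta\ge\int_{G^c}\mu-\frac1{12}\int\mu .$$
Adding the two inequalities yields $2\int\rho\ge\frac23\int\mu$. ∎

We now apply the lemma repeatedly to the mass that has not yet been concentrated.

**Proposition 4.** For every $\epsilon$-balanced quantizer $Z$, there is an $\epsilon$-LDP mechanism with
$$H(Y|U)\le H(Z)+25 .$$

*Proof.* Put
$$c_k=(35/72)^k,\qquad\theta_k=c_k/18,\qquad N_k=\lceil40000\cdot2.6^k\rceil,$$
and let $K\ge0$ be the least integer with $N_K\ge n$.

*Construction.* Starting from $\mu_0=1$, we build random functions satisfying
$$c_k\le\mu_k\le2.6^kc_k. \tag{7}$$
At stage $k<K$, divide each nonempty cell of $Z$ into $N_k$ blocks with equal $\mu_k$-integrals. For each block $B$, select one symbol $y$ with probability $\int_{B\cap\Delta_y}\mu_k\big/\int_B\mu_k$. On $B\cap\Delta_y$, let $\nu_k$ equal $\mu_k$ divided by this probability. On the rest of $B$, let $\nu_k=0$. The selections in different blocks may be dependent.

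Then $\nu_k$ and $\mu_k$ have the same integral on every block. Moreover, $\mathbb E_k\nu_k=\mu_k$, where $\mathbb E_k$ is the expectation given the earlier stages. For each outcome, fix $\rho_k$ and $\psi_k$ as in Lemma 3, and set
$$\bar f_k=\mathbb E_k[\rho_k+\psi_k],\qquad\mu_{k+1}=\mu_k+\tfrac14(\psi_k-\bar f_k).$$
By (5), $-\mu_k\le\bar f_k\le\mu_k+\theta_k$. Since $\theta_k\le\mu_k/18$,
$$\tfrac{35}{72}\mu_k\le\mu_{k+1}\le\tfrac{91}{72}\mu_k .$$
As $91/35=2.6$, this proves (7) for $k+1$.

Define the positive functions
$$F_k=\mu_k+\tfrac14\sum_{i<k}\rho_i .$$
Their increments are $F_{k+1}-F_k=\frac14(\rho_k+\psi_k-\bar f_k)$, so they form a martingale with $F_0=1$. Let $u$ range over the finitely many histories of selections, and let $Q(u)$ be the probability of $u$. A superscript $u$ denotes the value along that history. Then
$$P_{U|V}(u|t)=Q(u)F_K^u(t) \tag{8}$$
is a kernel.

*Privacy.* By (5), $|T(F_{k+1}-F_k)|\le\frac12\theta_k\epsilon P_X$. Since $\sum_k\theta_k\le1/9$, every history satisfies $|TF_K^u-P_X|\le\frac\epsilon{18}P_X$. Hence
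$$\frac{P_{U|X}(u|x)}{Q(u)}=\frac{(TF^u_K)(x)}{P_X(x)}\in\Big[1-\frac\epsilon{18},\,1+\frac\epsilon{18}\Big],$$
which implies $\epsilon$-LDP.

*Utility.* Introduce an auxiliary RV $S\in\{0,\dots,K\}$. Let the joint density of $(U,S,V)$ at $(u,k,t)$ be $\frac14Q(u)\rho_k^u(t)$ for $k<K$, and $Q(u)\mu_K^u(t)$ for $k=K$. Summing over $k$ recovers (8).

With expectations taken under $Q$, the identity $\mathbb EF_k=1$ gives $\Pr(S\ge k)=\mathbb E\int\mu_k$. For $k<K$, it follows from (5) that
$$\Pr(S=k)=\tfrac14\mathbb E\int\rho_k\ge\tfrac1{12}\Pr(S\ge k).$$
Thus $\mathbb ES\le11$. The geometric distribution maximizes entropy for a given mean, so $H(S)\le12\log12-11\log11<3.5$.

Given $U$, $Z$ and $S=k$, the RV $Y$ takes at most $N_k$ values. For $k<K$ this holds because $\rho_k\le\nu_k$ is supported on one symbol per block. For $k=K$ it holds because $n\le N_K$. Therefore
$$
\begin{aligned}
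H(Y|U)&\le H(Z)+H(S)+\mathbb E\log N_S\\
&\le H(Z)+3.5+\log40001+11\log2.6\ <\ H(Z)+25.\qquad∎
\end{aligned}
$$

### D. The Privacy-Utility Trade-off

**Theorem 1.** Let $P_{X|Y}$ be totally positive, and let $0\le\epsilon\le1/2$. For every prior $P_Y$,
$$H(Y)-H(Z_\epsilon)-25\ \le\ g_\epsilon^{\rm LDP}\le g_\epsilon^{\rm LIP}\le g_\epsilon^{\rm ML}\ \le\ H(Y)-H(Z_\epsilon)+6 .$$
The output of a mechanism attaining the lower bound can be sampled, in exact arithmetic, by solving $O(n\log n)$ linear programs with $O(mn)$ variables and constraints each.

*Proof.* The inequalities follow from (1), Proposition 3, and Proposition 4 with $Z=Z_\epsilon$.

The sweep computes $Z_\epsilon$ with $n$ linear programs, and the mechanism has $K=O(\log n)$ stages. At each stage, make the selections in all blocks from one uniform RV by inverting their distribution functions. The blocks contain at most $n-1$ boundaries between symbols in total, so the stage has at most $n$ outcomes.

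The functions $\mu_k$ and $\nu_k$ can be kept constant on the common refinement of the intervals $\Delta_y$ and all blocks used so far. Indeed, averaging $\rho$ and $\psi$ over its pieces preserves (5). This refinement has at most $n+(m+1)\sum_{k<K}N_k=O(mn)$ pieces. Thus each outcome requires one linear program of the stated size.

To sample (8), the agent draws $V$ and follows a single history. At stage $k$, it chooses an outcome with its conditional $Q$-probability multiplied by $F_{k+1}(V)/F_k(V)$. These numbers sum to one by the martingale property, and their product along a history is (8). ∎

**Remark 2.** The constants have not been optimized. The theorem determines the smallest attainable value of $e^{H(Y|U)}$ up to an absolute factor, and it gives the utility within a factor $1+o(1)$ whenever the utility tends to infinity. It does not resolve utilities smaller than its constants, and so does not replace the expansion of [1] in the local regime.

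## V. Discussion

### A. Geometrical Interpretation

The polytope $\mathcal D$ is cut out by two sets of constraints. The privacy constraints $|Ad|\le\epsilon P_X$ describe, to first order in $\epsilon$ and up to a change of coordinates, the box studied in [1]. The constraints $|d|\le P_Y$ keep $P_Y\pm d$ nonnegative.

If $A$ is invertible and $\epsilon$ is small enough, the nonnegativity constraints are never active. The sweep then places a threshold in every $\Delta_y$, so $H(Y|Z_\epsilon)\le\log2$. This is the local regime. As $\epsilon$ grows, those constraints become active and whole runs of symbols fall into one cell. By Theorem 1, the uncertainty within these runs is, up to a constant, the amount that can be disclosed.

### B. Larger Leakage

For $1/2<\epsilon\le\epsilon_0$, the three utilities equal $H(Y)-H(Z_{1/2})$ up to a constant depending only on $\epsilon_0$. The lower bound follows by monotonicity in $\epsilon$. For the upper bound, repeat the proof of Proposition 3 with $\beta=P_X/2$ and with $2\gamma$ in place of $1.3$.

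### C. Monotone Likelihood Ratios Are Not Enough

Proposition 4 fails if only the minors of order at most two are assumed nonnegative. Let $m=n$ be a multiple of four, and let $P_Y$ be uniform. Put $v_y=(2y-n-1)/n$. Let $s\in\mathbb R^n$ equal $+1$ on the first and last quarters of $\mathcal Y$, and $-1$ elsewhere. The vectors $\mathbf1,v,s$ are orthogonal. Let $\Pi$ be the orthogonal projection onto the complement of their span, and set
$$A=\tfrac1n\big(\mathbf1\mathbf1^T+vv^T+\eta\Pi\big).$$
At $\eta=0$, all entries and all $2\times2$ minors are positive, so this remains true for small $\eta>0$. The matrix is then doubly stochastic, and its kernel is spanned by $s$.

The three-cell quantizer with parity $s$ is therefore $0$-balanced. However, every perfectly private posterior has the form $(\mathbf1+cs)/n$ with $|c|\le1$. Hence $H(Y|U)\ge\log(n/2)$, while $H(Z)\le\log3$.

## VI. Examples

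**Example 1.** Take the example of [1], with the two values of $X$ interchanged:
$$A=\begin{bmatrix}3/4&3/5\\1/4&2/5\end{bmatrix},\qquad P_Y=[1/4,\ 3/4]^T .$$
For $\epsilon\le0.05$, the sweep gives $d=(3.15\epsilon,-2.875\epsilon)$. The thresholds are $t_1=0.125+1.575\epsilon$ and $t_2=0.625+1.4375\epsilon$. Each symbol contains a threshold, as expected in the local regime.

**Example 2.** Let $m=n\ge2$ be a power of two, and let $P_Y$ be uniform. Let $L$ be the Laplacian of the path on $n$ vertices. For $0<b\le n$, take $A=\varphi(L)$ with
$$\varphi(z)=(1+b^2z)^{-1}\qquad\text{or}\qquad\varphi(z)=e^{-b^2z}.$$
These are discrete Laplace and Gaussian noise of scale $b$, reflected at the ends. Both matrices are doubly stochastic and TP [12], and $W=A^{-1}$.

**Corollary 1.** In Example 2, let $0<\epsilon\le1/4$, and let $M$ be the number of singular values of $W$ that are at most $1/\epsilon$. Under each of the three criteria, $g_\epsilon=\log(n/M)+O(1)$. Explicitly,
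$$
g_\epsilon=\begin{cases}\tfrac12\log(1+b^2\epsilon)+O(1)&\text{for Laplace noise},\\[2pt]
\tfrac12\log\Big(1+\dfrac{b^2}{\log(1/\epsilon)}\Big)+O(1)&\text{for Gaussian noise},\end{cases}
$$
with absolute implied constants.

*Proof.* For $0\le i<n$, the matrix $A$ has eigenvector $v_i(y)=\cos(\pi i(y-\frac12)/n)$ with eigenvalue $\lambda_i=\varphi(\zeta_i)$, where $\zeta_i=4\sin^2(\pi i/2n)$. Thus $M=|\{i:\lambda_i\ge\epsilon\}|$.

The function $1/\varphi$ is convex and equals $1$ at zero. For $1\le i\le i'<n$, we also have $\zeta_{i'}/\zeta_i\ge\max\{1,\frac4{\pi^2}(i'/i)^2\}$. Hence
$$\lambda_{i'}\le5(i/i')^2\lambda_i\qquad\text{whenever }\lambda_i\le1/2. \tag{9}$$

For a power of two $k\le n/2$, let $s_k=\operatorname{sign}v_k$. It is a parity function with $k+1$ cells, each of length at most $1/k$. As a function of $y-\frac12$, it is even and changes sign under a shift by $n/k$. It is therefore a combination of the vectors $v_{jk}$ with $j$ odd, with coefficients of absolute value at most $2$.

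Choose a power of two $k$ with $4M\le k<8M$. If $k\le n/2$, then (9) with $i=M$ gives
$$\|As_k\|_\infty\le2\sum_{j\text{ odd}}\frac{5\epsilon}{16j^2}<\epsilon .$$
So $s_k$ is balanced, and $Z_\epsilon$ has at most $k+1$ nonempty cells. If $k\ge n$, the same bound follows from Proposition 2. In both cases, $H(Z_\epsilon)\le\log(8M)$.

For the lower bound, assume $M\ge5$, and choose a power of two $k$ with $(M-1)/8<k\le(M-1)/4$. Then $\lambda_k>2\epsilon$: either $\lambda_k>1/2$, or (9) gives $\epsilon\le\lambda_{M-1}\le\frac5{16}\lambda_k$.

The entrywise product of $v_k$ and $As_k$ is even and has period $n/k$. Its average over any cell of $s_k$ therefore equals its overall average,
$$\frac{\lambda_k}n\sum_y|v_k(y)|\ge\frac{\lambda_k}2>\epsilon .$$
So each cell contains an $x$ with $s_k(x)(As_k)(x)>\epsilon$.

Let $s$ be the parity function of $Z_\epsilon$. Both vectors $T(s_k\pm s)$ then have $k+1$ entries of strictly alternating sign. By Lemma 1, the functions $s_k\pm s$ also take $k+1$ strictly alternating values. They weakly have the sign of $s_k$, so neither vanishes on a whole cell of $s_k$. Hence $s$ is nonconstant on every cell of $s_k$, and each cell of $Z_\epsilon$ has length at most $2/k$. This gives
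$$H(Z_\epsilon)\ge\log(k/2)\ge\log(M/20).$$
The bound $H(Z_\epsilon)\ge\log(M/20)$ is trivial for $M\le4$.

Theorem 1 now gives $g_\epsilon=\log(n/M)+O(1)$. The explicit formulas follow from $4(i/n)^2\le\zeta_i\le\pi^2(i/n)^2$. ∎

In this example, the range of [1] ends no later than $\epsilon=1/\sigma_{\max}(W)$, where $M$ still equals $n$. Corollary 1 continues the curve beyond that point. For instance, as $b\to\infty$ with $\epsilon=b^{-2}$, Laplace noise permits only bounded utility. Gaussian noise permits $\log b-\frac12\log\log b+O(1)$ nats.

## VII. Conclusion

For totally positive leakage matrices and $0\le\epsilon\le1/2$, the information that must be withheld under LIP, max-lift or LDP equals, up to an absolute constant, the entropy of the coarsest quantizer with a private parity. The result is uniform in the prior, the alphabet sizes and the leakage, including perfect privacy. Both the quantizer and a near-optimal mechanism are obtained from linear programs of polynomial size. The sharp constants, and a multiplicative guarantee when the utility is small, remain open.

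## Appendix A

### Proof of Lemma 1

Call a vector a *grouping* of $f$ if its entries are the integrals of $f$ over consecutive, possibly empty, intervals that partition $[0,1]$. If a fraction in $[0,1]$ of one entry is transferred to an adjacent entry, the result is again a grouping. This follows by moving their common endpoint and using the intermediate value theorem.

Pad $A$ with zeros to make it square. Let $d_0$ be the vector $(\int_{\Delta_y}f)_y$, padded in the same way. It is a grouping. Write $A=B_p\cdots B_1$ as in Proposition 1(iii), and define
$$d_l=B_l\cdots B_1d_0,\qquad\omega_l^T=\mathbf1^TB_p\cdots B_{l+1}.$$
Let $\omega_l\circ d_l$ denote the entrywise product. Column-stochasticity gives $\omega_0\circ d_0=d_0$, and $\omega_p\circ d_p=Ad_0$.

The array $\omega_l(i)B_l(i,j)d_{l-1}(j)$ has column sums $\omega_{l-1}\circ d_{l-1}$ and row sums $\omega_l\circ d_l$. The nonzero entries in each column have a common sign. There is at most one nonzero off-diagonal entry, and it is adjacent to the diagonal. Each step is therefore a transfer of the kind above, and $Ad_0$ is a grouping. Any padded entries are zero, and their intervals can be merged into the $m$-th. ∎

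### Proof of Lemma 2

Splitting an interval $\Delta_y$ and repeating the corresponding column of $A$ changes neither $T$ nor total positivity. We may therefore assume $n>m$.

In Steps 1 and 2, suppose that $\beta>0$ and that placing some row $v^T$ on top of $A$ gives a strictly TP matrix.

*Step 1: Construction of $f^*$.* Let $d$ maximize $v^Td$ subject to
$$\int_{\Delta_y}f_-\le d_y\le\int_{\Delta_y}f_+\ \text{ for all }y,\qquad|Ad|\le\beta .$$
By linear programming duality, there is $\lambda\in\mathbb R^m$ such that, with $h=v-A^T\lambda$,

- $d_y$ is at its upper bound if $h_y>0$, and at its lower bound if $h_y<0$;
- $(Ad)_x=\beta_x\operatorname{sign}\lambda_x$ whenever $\lambda_x\ne0$.

Let $r\le m$ be the number of sign changes of $(1,-\lambda_1,\dots,-\lambda_m)$. There are indices $x_1<\dots<x_r$ with $\operatorname{sign}\lambda_{x_j}=(-1)^{j-1}$. Since $n>m$, the augmented matrix has full row rank, so $h_{y_0}\ne0$ for some $y_0$.

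On $\Delta_y$, let $f^*=f_+$ if $h_y>0$, and $f^*=f_-$ if $h_y<0$. Treat the indices with $h_y=0$ working outward from $y_0$. Split such a $\Delta_y$ into two intervals, possibly empty. On the one nearer to $\Delta_{y_0}$, continue the choice of $f_+$ or $f_-$ made on the neighbouring piece. On the farther one, make the opposite choice. Choose the splitting point so that $\int_{\Delta_y}f^*=d_y$, and assign to $h_y$ the sign of the farther piece.

Counting empty pieces, the sequence of choices has the same number of sign changes and the same first sign as this signing of $h$. By Proposition 1(ii), there are at most $r$ changes, and the first choice is $f_+$ if there are exactly $r$. After adding empty cells at the ends if necessary, $f^*$ switches at a sequence $(t_j)$ with $t_{r+1}=1$. Moreover,
$$Tf^*=Ad,\qquad(Tf^*)(x_j)=(-1)^{j-1}\beta_{x_j}\quad(1\le j\le r).$$

*Step 2: Comparison.* Let $f\in\mathcal F$ satisfy $|Tf|<\beta$, and put $\xi=f^*-f$. Then $(-1)^{j-1}\xi\ge0$ on the $j$-th cell, and $(-1)^{j-1}(T\xi)(x_j)>0$ for $1\le j\le r$.

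Take the points $\tau_x$ of Lemma 1 for $\xi$. There are points $p_j\in(\tau_{x_j-1},\tau_{x_j})$, distinct from all breakpoints, with $(-1)^{j-1}\xi(p_j)>0$. They increase with $j$, and the index of the cell containing $p_j$ has the parity of $j$. Since there are only $r+1$ cells, $p_j$ lies in the $j$-th cell. Consequently,
$$t_{j-1}\le\tau_{x_j}\le t_{j+1}.$$
Here the upper bound follows from $\tau_{x_j}<p_{j+1}$ if $j<r$, and from $t_{r+1}=1$ if $j=r$.

By Lemma 1, $\Phi_j(\xi)$ is the oriented integral $\int_{\tau_{x_j}}^{t_j}\xi$. The signs of $\xi$ on cells $j$ and $j+1$ give
$$0\le(-1)^{j-1}\Phi_j(\xi)\le\max\Big\{\int_{t_{j-1}}^{t_j}|\xi|,\ \int_{t_j}^{t_{j+1}}|\xi|\Big\}.$$
The left inequality is the first part of (a). The right inequality with $f=0$ is the second.

Suppose also that $f$ switches at $(z_j)$. Since $\xi(p_j)\ne0$, the function $f$ takes its lower value at $p_1$, its upper value at $p_2$, and so on. Hence $p_j$ lies in a cell of $(z_j)$ with index at least $j+1$, and $z_j\le p_j<t_j$. For $j>r$ we have $t_j=1$. This proves (b).

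*Step 3: The general case.* Place a zero row on top of $A$, and approximate the result by strictly TP matrices using Proposition 1(i). Rescale their columns so that the lower $m$ rows form column-stochastic matrices $A_k$. Then $A_k\to A$. Let $T_k$ be the corresponding operators, with the same intervals $\Delta_y$.

The functions in $\mathcal F$ are uniformly bounded, so there are vectors $\beta_k\to\beta$ with $|T_kf|<\beta_k$ for every $f\in\mathcal F$. Apply Steps 1 and 2 to $(A_k,\beta_k)$. Along a subsequence, $r$ and the indices $x_j$ are constant and the thresholds converge. The switching functions then converge in $L^1$ to some $f^*\in\mathcal F$. The inequalities in (a) and (b) pass to the limit for every $f\in\mathcal F$. ∎
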